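# Trace Boundedness for Recursive WSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambart, Finkel, and Schmitz proved that one can decide whether the traces of an ∞-effective complete deterministic well-structured transition system (WSTS) form a bounded language. We extend their theorem to recursive systems, whose traces must also be prefixes of an arbitrary context-free language. The hypothesis is that images and accelerations are computable along bounded context-free languages. Without a stack, only bounded regular languages are needed, and ∞-effectiveness suffices. We show that all affine counter systems with non-negative matrices and all functional lossy channel systems satisfy the hypothesis. Trace boundedness therefore remains decidable when these systems are given a stack, although coverability does not.

*Keywords:* complete WSTS, pushdown system, bounded language, acceleration.

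## 1. Introduction

*General Context.* A language is *bounded* if it is included in $w_1^*\cdots w_n^*$ for some words $w_1,\dots,w_n$. When the traces of a system are bounded, finitely many loops account for all its behaviors, and a forward analysis only has to accelerate those loops.

Boundedness is decidable for context-free grammars [11], for vector addition systems [6], and for pushdown automata with reversal-bounded counters [3]. Anand, Schmitz, Schütze, and Zetzsche [2] unified these results: in effective classes of *amalgamation systems* closed under rational transductions, boundedness is decidable exactly when emptiness is. By the reachability theorem of Guttenberg, Keskin, and Meyer [14], this covers pushdown vector addition systems. It covers neither resets nor lossy channels.

*The Well Structured Case.* For these, the reference result is due to Chambart, Finkel, and Schmitz [4]: trace boundedness is decidable for the ∞-effective complete deterministic WSTS of Finkel and Goubault-Larrecq [9]. Their procedure certifies boundedness by coverability checks, and unboundedness by an *increasing fork*, a pair of diverging loops that can be iterated in any order.

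Both certificates fail in the presence of recursion. Coverability is undecidable for a stack with a single resettable counter, as shown by Schmitz and Zetzsche [19]. A loop that increases the data may also consume the stack, and then it cannot be iterated freely. Leroux, Praveen, and Sutre [17] decide termination and finiteness of the reachability set for well-structured pushdown systems. We know of no earlier result on their trace boundedness that allows resets or lossy channels.

*This Work.* We consider a complete deterministic WSTS $\mathcal S$ that may only execute prefixes of a context-free language $K$. Equivalently, $\mathcal S$ is driven by a pushdown system, which may be nondeterministic and have silent moves.

Our main result, Theorem 5, is that trace boundedness is decidable whenever images and accelerations of $\mathcal S$ can be computed along bounded context-free languages. If $K$ is regular, ∞-effectiveness supplies all the required computations, so the main theorem of [4] is the case $K=\Sigma^*$. The case of a one-state $\mathcal S$ is the theorem of Ginsburg and Spanier [11].

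We keep from [4] the use of two semi-algorithms and the idea of a fork. The new ingredients are a fork made of an infinite family of words, none of which need be increasing, and a proof that a fork can always be found either among nested calls or among nested returns. No general coverability procedure is used.

Section 4 shows that the problem becomes undecidable if one drops the prefix closure, assumes only ∞-effectiveness, or moves to multiple context-free grammars of dimension two. Section 5 proves our hypothesis for functional lossy channel systems and for affine counter systems with non-negative matrices, which include reset and transfer Petri nets and broadcast protocols. These are the concrete classes to which [4] applies its theorem, and each can now be given a stack. Section 6 shows that, for their trace bounded instances, the cover is computable and $\omega$-regular properties of infinite traces are decidable.

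## 2. Background

### 2.1. A Running Example

Take two non-negative counters $(x,y)$, initially zero. The action $g$ increments $x$, $a$ decrements $x$, $b$ increments $y$, and $\#$ maps $(x,y)$ to $(y-1,0)$. A program first performs some $g$'s. It then repeatedly calls a recursive procedure that performs $a$ on entry and $b$ on exit, and ends each round with $\#$. Its control language is
$$K=g^*\{a^nb^n\#\mid n\ge1\}^*.$$
The traces are the prefixes of the words $g^ma^{n_1}b^{n_1}\#a^{n_2}b^{n_2}\#\cdots$ with $m\ge n_1>n_2>\cdots$. They form an unbounded language. Yet every round strictly decreases the state, even from the limit state $(\omega,0)$.

Now let $a$ also increment $y$, and let $b$ decrement $y$ instead. Then $\#$ never fires and the traces lie in $g^*a^*b^*$. The regular approximation $g^*(a^*b^*\#)^*$ of the control would wrongly report unboundedness.

### 2.2. Definitions

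*Languages.* We write $\mathsf{Pref}(L)$ for the set of prefixes of words of $L\subseteq\Sigma^*$, and $L_{\ge n}$ for the words of $L$ of length at least $n$. A word has *period* $p\ge1$ if any two of its letters at distance $p$ are equal. For $k\ge1$, let $P_k$ be the set of words having a period at most $k$, including $\varepsilon$, and let $B_k=(P_k)^k$.

The language $B_k$ is regular, closed under factors, and included in a computable bounded expression. Moreover $\Sigma\subseteq P_k\subseteq B_k\subseteq B_{k+1}$ and $B_jB_k\subseteq B_{j+k}$. A language is bounded if and only if it is included in some $B_k$.

**Lemma 1.**

1. *A word with $k$ non-overlapping factors outside $P_k$ is not in $B_k$.*
2. *If $w\in P_m$ has a factor in $B_k$ of length at least $k(k+m)$, then $w\in P_k$.*

*Proof.* (1) A product of $k$ words of $P_k$ has $k-1$ cut points. One of the $k$ factors would be uncut, hence in $P_k$.

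(2) The word $w$ has a period $p\le m$, and a factor $v$ of length at least $k+m$ with a period $q\le k$. By the theorem of Fine and Wilf [8], $v$ has period $\gcd(p,q)$. As $|v|\ge p$, so does $w$. ∎

*Complete WSTS.* A *complete deterministic WSTS* (cd-WSTS) [9] is a system $\mathcal S=\langle S,s_0,\Sigma,\to,\le\rangle$ where $(S,\le)$ is both a well quasi order (wqo) and a continuous directed complete partial order, and each letter acts as a partial continuous function. We write $w(s)$ for the state reached from $s$ by the word $w$, and $T(s)$ for the set of words firable from $s$.

A set of states is *closed* if it is downward closed and contains the least upper bounds of its directed subsets. Its complement is then *open*. Each word acts monotonically, and the preimage of an open set under it is open.

By Zorn's Lemma, a closed set is the downward closure of its maximal elements, and by the wqo property these are finitely many. The closed sets are thus the sets ${\downarrow}F$ with $F$ finite, and we represent them in this way. Every descending chain of closed sets stabilizes.

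For a closed set $D$ and a language $L$, the *image* $D\cdot L$ is the least closed set containing all the defined states $w(s)$ with $s\in D$ and $w\in L$. We abbreviate $({\downarrow}s)\cdot L$ to $s\cdot L$. Images are monotone and distribute over finite unions in both arguments. Also, $s\cdot L\neq\emptyset$ if and only if $L\cap T(s)\ne\emptyset$.

**Lemma 2.** $(D\cdot L)\cdot L'=D\cdot(LL')$.

*Proof.* The inclusion $\supseteq$ is immediate. Let $O$ be the complement of $D\cdot(LL')$, and let $v\in L'$. The open set $v^{-1}(O)$ contains no state $w(s)$ with $s\in D$ and $w\in L$. It is therefore disjoint from $D\cdot L$, which gives $\subseteq$. ∎

*Recursive Systems.* The *traces of $\mathcal S$ under the control* $K\subseteq\Sigma^*$ are
$$T(\mathcal S,K)=T(s_0)\cap\mathsf{Pref}(K).$$
The traces of a pushdown system form a prefix-closed context-free language, so context-free controls capture products of $\mathcal S$ with pushdown systems.

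### 2.3. Working Hypotheses

All systems are *effective*: the codes of states can be enumerated, $\le$ is decidable, and the letters act by computable functions with decidable domains. Recall that $\mathcal S$ is *∞-effective* if $u^\omega(s)=\mathsf{lub}_n\,u^n(s)$ can be computed from $u\in\Sigma^+$ and $s$ whenever $s\le u(s)$.

We extend accelerations from words to languages by setting
$$\mathsf{acc}(D,L)=\bigcap_{n}D\cdot L_{\ge n}.$$
This set equals $D\cdot L_{\ge n}$ for all large $n$. If $s\le u(s)$, then $\mathsf{acc}(s,u^*)={\downarrow}u^\omega(s)$.

**Definition 3.** Let $\mathcal K$ be the class $\mathsf{Reg}$ of regular languages or the class $\mathsf{CF}$ of context-free languages. A cd-WSTS is *$\mathcal K$-accelerable* if $s\cdot B$ and $\mathsf{acc}(s,B)$ can be computed from a state $s$ and a bounded language $B\in\mathcal K$.

Languages are given by finite automata or grammars respectively. A system is given by the procedures that its effectiveness hypotheses require.

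**Proposition 4.** *Every ∞-effective cd-WSTS is $\mathsf{Reg}$-accelerable.*

*Proof.* A bounded regular language is effectively a finite union of products of singletons and languages $u^*$ with $u\ne\varepsilon$ [12]. Both operations distribute over finite unions. Products are handled by Lemma 2 and the identity
$$\mathsf{acc}(D,LL')=\mathsf{acc}(D,L)\cdot L'\ \cup\ \mathsf{acc}(D\cdot L,L'),$$
which follows from $(LL')_{\ge2n}\subseteq L_{\ge n}L'\cup LL'_{\ge n}\subseteq(LL')_{\ge n}$. Singletons are immediate.

For $u^*$, compute $t_n=u^n(s)$ until it is undefined or $t_i\le t_j$ for some $i<j$. In the first case the acceleration is empty, and the computed states generate the image. In the second, let $v=u^{j-i}$. Then $t_r\le v(t_r)$ for $i\le r<j$, and $\mathsf{acc}(s,u^*)={\downarrow}\{v^\omega(t_r)\mid i\le r<j\}$. Adding ${\downarrow}\{t_0,\dots,t_{i-1}\}$ gives the image. ∎

## 3. Deciding Trace Boundedness

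**Theorem 5.** *Let $\mathcal K$ be $\mathsf{Reg}$ or $\mathsf{CF}$. Given a $\mathcal K$-accelerable cd-WSTS $\mathcal S$ and $K\in\mathcal K$, one can decide whether $T(\mathcal S,K)$ is bounded, and if so compute a bounded expression containing it.*

By Proposition 4, this includes the main theorem of [4]. Together with Theorem 19 below, it gives an unconditional statement for the concrete classes.

**Corollary 6.** *Trace boundedness under context-free control is decidable for affine counter systems with non-negative matrices and for functional lossy channel systems.*

We prove Theorem 5 by giving one semi-algorithm for each answer.

### 3.1. Trace Boundedness

The language $T(\mathcal S,K)$ is prefix-closed. If it is not included in $B_k$, then a shortest trace outside $B_k$ lies in $B_k\Sigma$. Hence
$$T(\mathcal S,K)\subseteq B_k\iff s_0\cdot\bigl(\mathsf{Pref}(K)\cap(B_k\Sigma\setminus B_k)\bigr)=\emptyset.$$
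The language on the right is bounded and belongs to $\mathcal K$, so the test is effective. We try $k=1,2,\dots$, and on success return a bounded expression for $B_k$.

### 3.2. Trace Unboundedness

#### 3.2.1. Overview

Our witness has two parts. An *anchor* consists of a state $t$ and a monoid $M$ of words that the control allows at $t$. A *fork* shows that the words of $M$ firable from $t$ form an unbounded language.

In the running example, $t=(\omega,0)$ and $M=\{a^nb^n\#\mid n\ge1\}^*$. No single round leads from $t$ back to $t$, but the acceleration of the family of all rounds does. The monoid may also come from returns. For the control $\{a^n\#v\mid v\in\{b,c\}^n\}$, the calls only produce $a^*$, whereas the returns produce $\{b,c\}^*$.

#### 3.2.2. Anchored Forks

The case $K\subseteq\{\varepsilon\}$ is trivial. Otherwise, fix a grammar for $K\setminus\{\varepsilon\}$ in Chomsky normal form, with axiom $X_0$ and only productive nonterminals. For a nonterminal $X$ and $z\in\Sigma^*$, define the following languages, where $u,v,x,y$ range over $\Sigma^*$:
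$$\begin{aligned}
L_X&=\{y\mid X\Rightarrow^*y\},& H_X&=\{x\mid\exists v,\ X_0\Rightarrow^*xXv\},\\
M_X&=\{u\mid\exists v,\ X\Rightarrow^*uXv\},& N_{X,z}&=\{v\mid\exists u\in z^*,\ X\Rightarrow^*uXv\}.
\end{aligned}$$
Both $M_X$ and $N_{X,z}$ are submonoids of $\Sigma^*$, and $H_XM_X\subseteq H_X\subseteq\mathsf{Pref}(K)$.

All four languages are effectively in $\mathcal K$. Indeed, after adding a rule $X\to\diamond$ for a fresh letter $\diamond$, each is the image of the language of $X$ or $X_0$ under a rational transduction. When $K$ is regular, we choose a grammar in which $Y$ has only terminal rules whenever $X\to YZ$ is a rule. Such grammars generate regular languages, and the added rule preserves their shape.

**Definition 7.** A pair $(t,M)$ is an *anchor* if one of the following holds for some $X$ and $k$.

- **(A1)** $M=M_X$ and $t\in s_0\cdot(H_X\cap B_k)$.
- **(A2)** $M=N_{X,z}$ for some $z$, and some closed set $F$ satisfies
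$$F\subseteq s_0\cdot(H_X\cap B_k),\qquad F\subseteq F\cdot\{z\},\qquad t\in F\cdot(L_X\cap B_k).$$

**Definition 8.** A pair $(t,M)$ of a state and a submonoid of $\Sigma^*$ is a *fork* if one of the following holds.

- **(F1)** There are $y,y'\in M$ with $yy'\ne y'y$, $t\le y(t)$, and $t\le y'(t)$.
- **(F2)** $t\in\mathsf{acc}\bigl(t,\,M\cap(B_k\setminus P_k)\bigr)$ for some $k$.

**Proposition 9.** *For any cd-WSTS $\mathcal S$ and context-free $K$, the language $T(\mathcal S,K)$ is unbounded if and only if some anchor is a fork.*

The data in Definitions 7 and 8 can be enumerated, and each condition only involves images and accelerations along bounded languages of $\mathcal K$. Proposition 9 therefore provides the second semi-algorithm and completes the proof of Theorem 5. We now prove its two directions.

#### 3.2.3. An Anchored Fork Implies Unboundedness

**Lemma 10.** *If $(t,M)$ is an anchor, then every $v\in M\cap T(t)$ is a suffix of a word of $T(\mathcal S,K)$.*

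*Proof.* Under (A1), Lemma 2 gives $s_0\cdot(H_Xv)\supseteq t\cdot\{v\}\ne\emptyset$, and $H_Xv\subseteq\mathsf{Pref}(K)$.

Under (A2), choose $n$ with $X\Rightarrow^*z^nXv$. Since $F\subseteq F\cdot\{z^n\}$, we have $t\in s_0\cdot(H_Xz^nL_X)$. Thus some word of $H_Xz^nL_Xv$ is firable from $s_0$, and this language is included in $\mathsf{Pref}(K)$. ∎

**Lemma 11.** *If $(t,M)$ is a fork, then $M\cap T(t)$ is unbounded.*

*Proof.* Under (F1), monotonicity gives $\{y,y'\}^*\subseteq M\cap T(t)$. This language is unbounded because $y$ and $y'$ do not commute [11, Lemma 5.3].

Under (F2), fix $m\ge1$. Let $C$ consist of the words of $M\cap(B_k\setminus P_k)$ of length at least $k(k+m)$. By Lemma 1(2), $C\cap P_m=\emptyset$. From $t\in t\cdot C$ we obtain $t\in t\cdot C^m$, so some word of $C^m\subseteq M$ is firable from $t$. By Lemma 1(1), this word is outside $B_m$. As $m$ was arbitrary, $M\cap T(t)$ is unbounded. ∎

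Since each $B_k$ is closed under suffixes, these two lemmas prove the "if" direction of Proposition 9.

#### 3.2.4. Unboundedness Implies an Anchored Fork

Assume that $T(\mathcal S,K)$ is unbounded. For each $n\ge1$, choose a word $w_n\in K$, a derivation tree $\tau_n$ for it, and a length $\ell(n)$ such that the prefix of $w_n$ of length $\ell(n)$ is in $T(s_0)\setminus B_n$.

We study these words simultaneously. Fix a non-principal ultrafilter on the indices, and say that a property holds *almost always* if the set of $n$ satisfying it is in the ultrafilter. Such properties are closed under finite conjunction. A quantity with finitely many possible values is almost always equal to one of them.

A *position* is a sequence $p$, defined almost always, with $0\le p(n)\le|w_n|$. We write $p\le q$ if $p(n)\le q(n)$ almost always, and identify positions that agree almost always. This order is total. For $p\le q$, the notation $w[p,q]\in L$ means that the factor of $w_n$ between $p(n)$ and $q(n)$ is almost always in $L$.

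Call $p$ *tame* if $w[0,p]\in B_k$ for some $k$. The tame positions form an initial segment. For $n\ge k$, let $e_k(n)$ be the length of the shortest prefix of $w_n$ outside $B_k$. Then $w[0,e_k]\in B_{k+1}$, so $e_k$ is tame. Furthermore,
$$w[0,p]\in B_j\quad\Longrightarrow\quad p<e_j\le\ell\ \text{ and }\ w[p,e_{j+h}]\notin B_h\text{ for all }h\ge1.\tag{1}$$

A sequence $q_1<q_2<\cdots$ of tame positions is *cofinal* if it has no tame upper bound. Its infinite subsequences are then cofinal too. By (1), any set of tame positions with no tame upper bound contains a cofinal sequence: choose $q_{i+1}>\max(q_i,e_i)$.

**Lemma 12.** *One can assign a state $\sigma(p)$ to each tame position $p$ so that $\sigma(0)=s_0$ and, for all tame $p\le q$ and all languages $L$,*
$$w[p,q]\in L\quad\Longrightarrow\quad\sigma(q)\in\sigma(p)\cdot L.$$

*Proof.* By (1), the state $s^p_n$ reached from $s_0$ by the first $p(n)$ letters of $w_n$ is almost always defined. Consider the closed sets that almost always contain $s^p_n$. They are closed under finite intersection and descending chains stabilize, so there is a least one. It is a finite union of sets ${\downarrow}s$, one of which almost always contains $s^p_n$. By minimality it equals that set, which we name ${\downarrow}\sigma(p)$. Clearly $\sigma(0)=s_0$.

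If $w[p,q]\in L$, then the closed set $\sigma(p)\cdot L$ almost always contains $s^q_n$. It therefore contains $\sigma(q)$. ∎

The state $\sigma(p)$ is an ultrafilter limit in a Noetherian space; see [13] for background. We use these limits first to obtain forks.

**Lemma 13.** *Let $(q_i)$ be cofinal, let $t=\sigma(q_1)$, and let $M$ be a submonoid of $\Sigma^*$. If $t\le\sigma(q_j)$ and $w[q_1,q_j]\in M$ for all $j>1$, then $(t,M)$ is a fork.*

*Proof.* By Lemma 12, for every language $L$ and every $j>1$,
$$w[q_1,q_j]\in L\quad\Longrightarrow\quad t\in t\cdot L.\tag{2}$$
By (1) and cofinality, for every $h$ we have $w[q_1,q_j]\notin B_h$ for all large $j$.

Suppose first that, for each $j>1$, the factor $w[q_1,q_j]$ is almost always a fixed word $y_j$. Then $y_j\in M$, and $t\le y_j(t)$ by (2). The word $y_2$ is non-empty. Any word commuting with it is a power of its primitive root, and thus lies in $B_{|y_2|}$. Hence $y_2$ and $y_j$ satisfy (F1) for large $j$.

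Otherwise, there is an $i$ such that, for every $N$, the factor $w[q_1,q_i]$ almost always has length at least $N$. Choose in turn $h$, $j\ge i$, and $k$ with
$$w[q_1,q_i]\in B_h,\qquad w[q_1,q_j]\notin B_h,\qquad w[q_1,q_j]\in B_k.$$
If $w[q_1,q_j]$ were in $P_k$, then Lemma 1(2), applied to its prefix $w[q_1,q_i]$, would place it in $P_h\subseteq B_h$. Hence $w[q_1,q_j]\in(M\cap(B_k\setminus P_k))_{\ge N}$ for every $N$, and (2) yields (F2). ∎

Next we find cofinal sequences in the derivation trees. A *node* $\nu$ is a sequence, defined almost always, of nonterminal nodes $\nu(n)$ of $\tau_n$. Its label is almost always constant, and it spans the interval between two positions $\lambda(\nu)<\rho(\nu)$. Ancestry between nodes is understood almost always. If the intervals of two nodes share a letter, then one node is an ancestor of the other or they coincide.

**Lemma 14.** *There are nodes $\nu_1,\nu_2,\dots$ such that either*

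1. *each $\nu_i$ is an ancestor of $\nu_{i+1}$ and $(\lambda(\nu_i))$ is cofinal, or*
2. *each $\nu_{i+1}$ is an ancestor of $\nu_i$ and $(\rho(\nu_i))$ is cofinal.*

*Proof.* Call $\nu$ *pending* if $\lambda(\nu)$ is tame and $\rho(\nu)$ is not. Suppose that the left ends of pending nodes have no tame upper bound, and choose pending nodes whose left ends are cofinal. Then $\lambda(\nu_i)<\lambda(\nu_{i+1})<\rho(\nu_i)$, so the first alternative holds.

Otherwise, let $p$ be a tame upper bound for these left ends. Let $\mathcal A$ be the set of nodes $\nu$ with $\lambda(\nu)\le p<\rho(\nu)$ and $\rho(\nu)$ tame. It contains the node that produces the letter following $p$, and all its members share this letter. The second alternative thus holds unless their right ends have a tame upper bound $q>p$.

Suppose they do. Let $\mu(n)$ be the lowest node of $\tau_n$ whose left end is at most $p(n)$ and whose right end exceeds $q(n)$. It exists almost always, since $q<\ell$ and the root qualifies. As $\rho(\mu)>q$, we have $\mu\notin\mathcal A$, so $\rho(\mu)$ is not tame.

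The node $\mu$ spans at least two letters, so it has two children, which meet at some position $m$. Neither child qualifies in the definition of $\mu$. For the left child this means $m\le q$, and for the right child $m>p$. The right child is therefore pending and starts after $p$, a contradiction. ∎

**Lemma 15.** *If $T(\mathcal S,K)$ is unbounded, then some anchor is a fork.*

*Proof.* Take the nodes of Lemma 14, and let $(q_i)$ be the associated cofinal sequence. By passing to a subsequence, we may assume that all nodes have the same label $X$ and, by the wqo property, that $\sigma(q_1)\le\sigma(q_2)\le\cdots$. These properties survive further extractions.

*Nested calls.* In the first alternative, $w[0,q_1]\in H_X\cap B_k$ for some $k$, and $w[q_1,q_j]\in M_X$ for all $j$. The pair $(\sigma(q_1),M_X)$ satisfies (A1) by Lemma 12, and is a fork by Lemma 13.

*Nested returns.* In the second alternative, put $p_i=\lambda(\nu_i)$. Then $q_1>p_1\ge p_2\ge\cdots$, and for $i<j$ we almost always have
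$$X\Rightarrow^*w[p_j,p_i]\;X\;w[q_i,q_j].\tag{3}$$
We claim that, after extracting a subsequence, there is a word $z\in M_X$ with
$$w[p_{j+1},p_1]\in z^jz^*\quad\text{for all }j.\tag{4}$$

If $(p_i)$ is eventually constant, drop its first terms and take $z=\varepsilon$. Otherwise, make it strictly decreasing. Since $p_1$ is tame, finitely many positions cut $w[0,p_1]$ into blocks, each of which almost always has a fixed period. All but finitely many $p_i$ lie in the same block, say of period $d$. Keep a subsequence that lies in this block and has a common residue modulo $d$.

There is then a fixed word $y$ of length $d$ such that $w[p_j,p_i]\in y^+$ for all $i<j$. By (3), $M_X\cap y^+$ is non-empty, and we choose $z$ in it. Keeping a subsequence with a common residue modulo $|z|$ gives $w[p_{i+1},p_i]\in z^+$ for all $i$. This proves (4).

By (3) and (4), $w[q_1,q_j]\in N_{X,z}$ for all $j$. Lemma 13 shows that $(\sigma(q_1),N_{X,z})$ is a fork.

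It remains to verify (A2). Choose $k$ with $w[0,q_1]\in B_k$, and put $D=s_0\cdot(H_X\cap B_k)$. For every $j$ we have $w[0,p_j]\in H_X\cap B_k$, hence $\sigma(p_j)\in D$. The descending chain $(D\cdot z^jz^*)_j$ stabilizes at a closed set $F$, and $F\cdot\{z\}=F$ by Lemma 2.

By (4) and Lemma 12, $\sigma(p_1)\in F$. Since $w[p_1,q_1]\in L_X\cap B_k$, it follows that $\sigma(q_1)\in F\cdot(L_X\cap B_k)$. Finally, $z\in M_X$ gives
$$F\subseteq D\cdot z^*\subseteq s_0\cdot(H_X\cap B_{k+|z|}).$$
Thus (A2) holds with $k+|z|$ in place of $k$. ∎

This completes the proofs of Proposition 9 and Theorem 5.

## 4. Undecidable Cases

### 4.1. Controls Without Prefix Closure

Let $\mathcal S$ be one counter with increment, decrement, and reset. Schmitz and Zetzsche [19] show that it is undecidable whether $T(s_0)\cap K=\emptyset$ for a context-free $K$. The same holds for one lossy channel, where a reset is simulated by writing a marker and then reading it.

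**Proposition 16.** *Boundedness of $T(s_0)\cap K$ is undecidable for one resettable counter and context-free $K$.*

*Proof.* Add two letters $c,d$ that act as the identity. Then $T(s_0)\cap K\{c,d\}^*$ is empty if $T(s_0)\cap K$ is empty, and unbounded otherwise. ∎

### 4.2. Accelerating Single Words

**Proposition 17.** *For some fixed context-free $K$, boundedness of $T(\mathcal S,K)$ is undecidable for ∞-effective cd-WSTS $\mathcal S$, even when predecessor bases are computable.*

*Proof.* Given a Turing machine, take the states $\mathbb N\cup\{\omega\}$ and $s_0=0$. Let $a(x)=x+1$. The letters $b,c,d$ are defined on $x\ge1$, where $c$ and $d$ act as the identity. Let $b(x)=x$ if $x=\omega$ or the machine halts within $x$ steps, and $b(x)=x-1$ otherwise.

These maps are continuous and computable, and the least predecessor of each set ${\uparrow}y$ is computable. They are also strictly increasing on finite states. Hence $u^\omega(x)$ equals $x$ if $u(x)=x$, and $\omega$ if $u(x)>x$. All these procedures are uniform in the machine.

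Let $K=\{a^nb^n\mid n\ge0\}\{c,d\}^*$. If the machine never halts, then $a^nb^n$ always leads to $0$, and $T(\mathcal S,K)\subseteq a^*b^*$. If it halts within $n\ge1$ steps, then $T(\mathcal S,K)\supseteq a^nb^n\{c,d\}^*$. ∎

### 4.3. Multiple Context-Free Controls

In a multiple context-free grammar of dimension two [20], nonterminals derive words or pairs of words. Dimension one gives the context-free grammars. The reduction below enforces an equality by two opposite inequalities, an idea also used in [19].

**Proposition 18.** *Trace boundedness is undecidable for affine counter systems with non-negative matrices controlled by multiple context-free grammars of dimension two.*

*Proof.* We use the usual arithmetic encoding of a two-counter Minsky machine (see [5]). If the states are $0,\dots,Q-1$, encode state $q$ with counters $i,j$ after $l$ steps as $Q\,2^i3^j5^l+q$. Splitting by residues modulo $6Q$, one step is computed by a partial function $g$ whose graph is a finite disjoint union of sets
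$$\{(\alpha n+\beta,\ \gamma n+\delta)\mid n\in\mathbb N\},\qquad \alpha\ge1,\quad\beta,\gamma,\delta\in\mathbb N.$$
The orbit of the initial code $n_0$ is finite if the machine halts, and infinite and strictly increasing otherwise.

For $m=\alpha n+\beta$, put $u(m)=a^\beta b^\delta(a^\alpha b^\gamma)^n$ and $v(m)=c^{g(m)}\#$. The pairs $(u(m),v(m))$ are derived by a nonterminal $Y$ of dimension two, using one loop for each of the above sets. Add the rules
$$X(\varepsilon,c^{n_0}\#),\qquad X(\xi_1\eta_1\xi_2,\ \eta_2)\leftarrow X(\xi_1,\xi_2),\,Y(\eta_1,\eta_2),\qquad X_0(\xi_1\xi_2)\leftarrow X(\xi_1,\xi_2).$$
They generate $c^{n_0}\#$ and the words
$$u(m_1)\,c^{n_0}\#\ \ u(m_2)\,v(m_1)\ \cdots\ u(m_r)\,v(m_{r-1})\ \ v(m_r).$$

Take three counters, initially $(n_0,0,0)$. Let $a$ move a token from the first to the third, $b$ increment the second, and $c$ decrement the third. Let $\#$ map $(x_1,x_2,x_3)$ to $(x_2,0,0)$. From $(n,0,0)$, the round $u(m)c^n\#$ is firable if and only if $m\le n$ and $n\le m$. It then leads to $(g(n),0,0)$, so complete rounds follow the orbit of $n_0$.

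A firable prefix of a round from $(n,0,0)$ has at most $n$ occurrences of $a$. Since $\alpha\ge1$, its length is bounded in terms of $n$. The last factor $v(m_r)$ cannot start, as the third counter is then zero. A finite orbit therefore gives finitely many traces.

An infinite orbit gives, for every $k$, a trace with $k$ non-overlapping factors $c^n\#$ with $n\ge k$. By Lemma 1(1), the trace set is then unbounded. ∎

## 5. Accelerating Concrete Systems

**Theorem 19.** *The completions of affine counter systems with non-negative matrices and of functional lossy channel systems are $\mathsf{CF}$-accelerable, uniformly in the system.*

In both completions [9], every state is the least upper bound of the directed set of *ordinary* configurations below it, and ${\uparrow}y$ is open for each ordinary $y$. A closed set is thus determined by its ordinary configurations. For ordinary $y$,
$$y\in s\cdot B_{\ge\ell}\iff y\le w(x)\text{ for some ordinary }x\le s\text{ and some }w\in B_{\ge\ell}.\tag{5}$$

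Given a bounded context-free language $B$, we find an expression $w_1^*\cdots w_m^*\supseteq B$ by testing $B\subseteq B_k$ for increasing $k$. Write $w^{\mathbf n}=w_1^{n_1}\cdots w_m^{n_m}$. The set $Z=\{\mathbf n\mid w^{\mathbf n}\in B\}$ is effectively semilinear [11], that is, Presburger definable. This is all we use about $B$.

### 5.1. Affine Counter Systems

An *affine map* is a function $f(x)=Ax+b$ with $A\in\mathbb N^{d\times d}$ and $b\in\mathbb Z^d$. Its domain is an upward closed subset of $\mathbb N^d$, given by a finite basis, on which $f$ is non-negative. Affine maps are effectively closed under composition. In an *affine counter system* each letter acts by an affine map, and the completion has states $(\mathbb N\cup\{\omega\})^d$.

When the powers of $A$ form a finite set, the iteration of $f$ is Presburger definable [10]. In general it is not, and we use a larger class of sets.

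A *Petri set* is a set of the form $\{v\mid(q_0,\mathbf 0)\to^*(q_f,(v,\mathbf 0))\}$ in a vector addition system with states (VASS). Petri sets include the semilinear sets. They are effectively closed under union, product, projection, and intersection; for the last, run both systems and consume their outputs in lockstep while producing a fresh copy.

Emptiness of Petri sets is decidable [18]. Their downward closures are computable as finite sets of $\omega$-vectors: the subword closure of a VASS reachability language is computable [15], and we apply this to the words $a_1^{v_1}\cdots a_e^{v_e}$ encoding the vectors $v$.

We first eliminate the coordinates that $f$ overwrites, by keeping delayed copies of the others.

**Lemma 20.** *Let $f$ be an affine map whose matrix $A$ has the same zero entries as $A^2$. One can compute an integer $n_0$, an affine map $\tilde f$ with matrix at least $\mathrm{Id}$ entrywise, and integer affine functions $\iota$ and $\Phi$, with $\Phi$ monotone, such that*
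$$f^{n_0+n}(x)=\Phi\bigl(\tilde f^{\,n}(\iota(x))\bigr)$$
*for all $x\in\mathsf{dom}\,f^{n_0}$ and all $n$. Each side is defined exactly when the other is.*

*Proof.* Say that $j$ *feeds* $i$ if $A[i,j]>0$. This relation is transitive. Let $P$ be the set of coordinates that feed themselves and $Q$ its complement. The relation has no cycle in $Q$, so $A_{QQ}^d=0$.

Write $f^n(x)=(p_n,q_n)$ according to this partition. For $n\ge d$, as long as the iterates are defined,
$$q_n=\sum_{m=1}^dA_{QQ}^{m-1}(A_{QP}\,p_{n-m}+b_Q),\qquad p_{n+1}=\sum_{m=0}^dC_m\,p_{n-m}+c.\tag{6}$$
Here $c$ is constant, $C_0=A_{PP}\ge\mathrm{Id}$, and $C_m=A_{PQ}A_{QQ}^{m-1}A_{QP}$ for $m\ge1$.

For $i\in P$, let $\kappa_i$ be $d$ times the number of coordinates fed by $i$, so that $d\le\kappa_i\le d^2$. We claim that
$$C_m[i,j]>0\quad\Longrightarrow\quad\kappa_j\ge\kappa_i+m.\tag{7}$$
Indeed, $j$ then feeds $i$, and hence everything that $i$ feeds. If $m\ge1$, then $j$ also feeds some $h\in Q$ that feeds $i$. This $h$ is not fed by $i$, since it would then feed itself. So $\kappa_j\ge\kappa_i+d$ in that case.

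Let $n_0=d^2+d$. For $n\ge n_0$, define the vector $\xi_n$ by $\xi_n[i,k]=p_{n-k}[i]$ for $i\in P$ and $0\le k\le\kappa_i$. By (6),
$$\xi_{n+1}[i,k]=\sum_{m,j}C_m[i,j]\,\xi_n[j,k+m]+c[i],$$
and by (7) every entry with a non-zero coefficient exists. Thus $\xi_{n+1}=\tilde A\xi_n+\tilde c$ with $\tilde A\ge\mathrm{Id}$. The first equation of (6) gives $f^n(x)=\Phi(\xi_n)$ for a monotone affine function $\Phi$.

Put $\iota(x)=\xi_{n_0}$, and $\tilde f(\xi)=\tilde A\xi+\tilde c$ on the domain
$$\{\xi\ge0\mid\Phi(\xi)\in\mathsf{dom}\,f\text{ and }\tilde A\xi+\tilde c\ge0\}.$$
This domain is upward closed and Presburger definable, so its basis is computable. It contains $\xi_n$ if and only if $f^n(x)\in\mathsf{dom}\,f$, which proves the lemma by induction on $n$. ∎

**Lemma 21.** *For every affine map $f$, the set*
$$R_f=\{(x,n,y)\mid f^n(x)\text{ is defined and }y\le f^n(x)\}$$
*is effectively a Petri set.*

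*Proof.* Some power $A^e$ has the same zero entries as its square. The set $R_f$ consists of the triples $(x,en+r,y)$ with $0\le r<e$ such that $y\le f^r(x')$ for some $x'$ with $(x,n,x')\in R_{f^e}$. So it suffices to treat $f^e$. By Lemma 20 and the monotonicity of $\Phi$, it then suffices to treat $\tilde f$, since iteration counts below $n_0$ are Presburger definable. We may thus assume $A\ge\mathrm{Id}$.

We use classical weak multiplication (see [16]). A VASS guesses $x$, outputs it, and copies it into a block $p$ of counters. A second block $p'$ starts at zero. One round proceeds as follows.

1. Check that $p$ covers a basis element of $\mathsf{dom}\,f$.
2. Any number of times, decrement some $p[i]$ and add column $i$ of $A$ to $p'$.
3. Any number of times, move a token from some $p'[i]$ to $p[i]$.
4. Add $b$ to $p$ and increment the output $n$.

After any number of rounds, the VASS outputs some $y\le p$ and empties $p$ and $p'$.

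By induction, after $n$ rounds $f^n(x)$ is defined and $p+p'\le f^n(x)$. Indeed, step 1 ensures $f^n(x)\in\mathsf{dom}\,f$. If step 2 removes the vector $u\le p\le f^n(x)$, then the round adds to $p+p'$ the vector
$$(A-\mathrm{Id})u+b\le f^{n+1}(x)-f^n(x).$$
Conversely, moving all tokens in steps 2 and 3 computes $f^n(x)$ exactly. ∎

*Proof of Theorem 19 for affine counter systems.* Let $Y$ be the set of pairs $(y,\ell)\in\mathbb N^{d+1}$ for which there are $\mathbf n\in Z$ and ordinary configurations $x_0\le s$, $x_1,\dots,x_m=y$ with
$$(x_{i-1},n_i,x_i)\in R_{w_i}\text{ for all }i,\qquad \ell\le|w^{\mathbf n}|.$$
By Lemma 21, $Y$ is a downward closed Petri set. We can therefore compute finitely many $\omega$-vectors $(v_i,\lambda_i)$ whose downward closure in $\mathbb N^{d+1}$ is $Y$. By (5), $(y,\ell)\in Y$ if and only if $y\in s\cdot B_{\ge\ell}$. Hence $s\cdot B={\downarrow}\{v_i\}_i$ and $\mathsf{acc}(s,B)={\downarrow}\{v_i\mid\lambda_i=\omega\}$. ∎

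### 5.2. Lossy Channel Systems

A *functional lossy channel system* has a finite control and finitely many channels, whose contents are ordered by the scattered subword relation $\preceq$. Each letter acts on the control by a partial function, and carries at most one fixed channel operation. Writing a message $\mu$ appends it. Reading $\mu$ erases the shortest prefix that ends with $\mu$, and fails if there is none.

A state of the completion consists of a control state and one *product* per channel. A product is a concatenation of atoms $(\mu+\varepsilon)$ and $\Gamma^*$, where $\Gamma$ is a set of messages [1, 9]. We describe runs along $B$ in Presburger arithmetic, in the spirit of the treatment of perfect channels in [7].

*Proof of Theorem 19 for lossy channel systems.* Fix a channel with initial content $x$. Let $\mathsf{rd}(v)$ and $\mathsf{wr}(v)$ be the sequences of messages that a word $v$ reads from it and writes to it. By induction, the content after $v$ is obtained from $x\,\mathsf{wr}(v)$ by erasing the shortest prefix that has $\mathsf{rd}(v)$ as a subword. Therefore:

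- the operations of $w$ on this channel succeed if and only if $\mathsf{rd}(v)\preceq x\,\mathsf{wr}(v)$ for every prefix $v$ of $w$;
- in that case, $y$ is a subword of the final content if and only if $\mathsf{rd}(w)\,y\preceq x\,\mathsf{wr}(w)$.

The relation $\preceq$ is rational. By Parikh's Theorem, its restriction to two bounded expressions is effectively Presburger definable in their exponents. The prefixes of $w^{\mathbf n}$ are the words $w_1^{n_1}\cdots w_{i-1}^{n_{i-1}}w_i^{n'}v$ with $n'<n_i$ and $v$ a prefix of $w_i$, together with $\varepsilon$. Quantification over them is thus also Presburger. The control state reached by $w^{\mathbf n}$ is determined by a finite automaton, hence by semilinear conditions on $\mathbf n$.

Given $s$, let $x_j$ be the ordinary configuration obtained by replacing each atom $(\mu+\varepsilon)$ by $\mu$, and each $\Gamma^*$ by the $j$th power of a word listing $\Gamma$. Every ordinary configuration below $s$ is below some $x_j$. Each channel content of $w^{\mathbf n}(x_j)$ is a suffix of its initial content followed by $\mathsf{wr}(w^{\mathbf n})$. It therefore lies in a computable bounded expression, independent of $j$ and $\mathbf n$.

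Fix a control state. Consider the configurations $y$ with this control state and with contents in those expressions, and represent them by their exponents. By the above, the set of pairs $(y,\ell)$ such that
$$y\le w^{\mathbf n}(x_j)\text{ and }\ell\le|w^{\mathbf n}|\quad\text{for some }j\text{ and }\mathbf n\in Z$$
is effectively semilinear.

The downward closure of the configurations in one of its linear components is given by one product per channel. A block $u^i$ becomes $\Gamma^*$, with $\Gamma$ the letters of $u$, if some period vector increases $i$. Otherwise it becomes the atoms $(\mu+\varepsilon)$ that spell this fixed word. If some period vector increases $\ell$, then restricting the component to large $\ell$ leaves this closure unchanged. If none does, the restriction is empty.

By (5), $s\cdot B$ is generated by the states obtained from all components, and $\mathsf{acc}(s,B)$ by those from the components where $\ell$ is unbounded. ∎

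## 6. Verifying Trace Bounded Recursive WSTS

### 6.1. Forward Analysis

**Corollary 22.** *Let $\mathcal S$ be a $\mathsf{CF}$-accelerable cd-WSTS and $K$ a context-free language. If $T(\mathcal S,K)$ is bounded, then the cover $s_0\cdot\mathsf{Pref}(K)$ and the set $s_0\cdot K$ are computable.*

*Proof.* Find $k$ with $T(\mathcal S,K)\subseteq B_k$. Intersecting $\mathsf{Pref}(K)$ or $K$ with $B_k$ removes no firable word, and leaves a bounded context-free language. ∎

In particular, the undecidable emptiness problem of Section 4.1 is decidable on trace bounded instances, and Corollary 6 recognizes these instances.

### 6.2. Deciding $\omega$-Regular Properties

An *infinite trace* is an infinite word whose finite prefixes all belong to $T(\mathcal S,K)$. Such traces are studied for systems without a stack in [4, Section 6]. We give a direct argument for the two concrete classes.

**Theorem 23.** *Let $\mathcal S$ be an affine counter system with non-negative matrices or a functional lossy channel system, with an ordinary initial configuration. Let $K$ be context-free, with $T(\mathcal S,K)$ bounded. It is decidable whether some infinite trace belongs to a given $\omega$-regular language.*

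**Lemma 24.** *For every affine map $f$, the set $\mathsf{Inf}(f)=\{x\in\mathbb N^d\mid f^n(x)\text{ is defined for all }n\}$ is effectively a Petri set.*

*Proof.* By taking a power of $f$ and applying Lemma 20, we may assume $A\ge\mathrm{Id}$. Let $e$ be a common multiple of the orders of the finitely many roots of unity of degree at most $d+1$. The set $V=\{y\in\mathsf{dom}\,f^e\mid y\le f^e(y)\}$ is semilinear and included in $\mathsf{Inf}(f)$. We show that every $x\in\mathsf{Inf}(f)$ has an iterate in $V$. It then follows that
$$\mathsf{Inf}(f)=\{x\mid\exists n,\ \exists y\in V,\ (x,n,y)\in R_f\}.$$

Put $x_n=f^n(x)$. By Dickson's Lemma and monotonicity, there is $p\ge1$ with $x_n\le x_{n+p}$ for all large $n$. Since $x_{n+1}\ge x_n+b$, each coordinate either tends to infinity or is ultimately periodic. Let $J$ be the set of coordinates of the second kind. They are fed only by coordinates in $J$.

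The vectors $(x_n|_J,1)$ thus form an ultimately periodic orbit of an integer matrix of dimension at most $d+1$. The minimal polynomial of a periodic vector of this matrix is a product of distinct cyclotomic polynomials of degree at most $d+1$. It divides $X^e-1$, so the orbit ultimately has period $e$.

For $i\notin J$, the increment $((A-\mathrm{Id})x_n+b)[i]$ either tends to infinity or depends only on $x_n|_J$. In the latter case it ultimately has period $e$, and its sum over a period is positive because $x_n[i]\to\infty$. Hence $x_n\le x_{n+e}$ for all large $n$. ∎

*Proof of Theorem 23.* Compute $k$ and an expression with $T(\mathcal S,K)\subseteq B_k\subseteq w_1^*\cdots w_m^*$. Every infinite trace has a suffix with a period at most $k$. Otherwise it would have $k$ non-overlapping factors outside $P_k$, contrary to Lemma 1(1). It is thus of the form $w^{\mathbf n}z^\omega$ with $1\le|z|\le k$.

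For each of these finitely many $z$, we look for $\mathbf n$ satisfying three conditions.

1. The word $w^{\mathbf n}z^\omega$ is in the given language. This is a regular condition on $w^{\mathbf n}$, hence Presburger in $\mathbf n$.
2. For all $j$, $w^{\mathbf n}z^j\in\mathsf{Pref}(K)$. This is Presburger by [11].
3. For all $j$, $w^{\mathbf n}z^j\in T(s_0)$. For channels, this is Presburger by Section 5.2. For counters, it says that $w^{\mathbf n}(s_0)$ covers an element of $\mathsf{Inf}(z)$, which defines a Petri set by Lemmas 21 and 24.

The conjunction defines a Petri set, whose emptiness is decidable. ∎

## 7. Concluding Remarks

The table summarizes decidability under context-free control.

| | Petri nets | Affine counter systems | Functional lossy channel systems |
|---|---|---|---|
| Coverability | Yes [14] | No [19] | No (Section 4.1) |
| Trace boundedness | Yes [2, 14] | **Yes** (Corollary 6) | **Yes** (Corollary 6) |
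| Coverability, if trace bounded | Yes | **Yes** (Corollary 22) | **Yes** (Corollary 22) |

Our proof gives no upper bound on complexity. The Ackermannian and hyper-Ackermannian lower bounds of [4] for the last two columns still apply, by taking $K=\Sigma^*$. We leave open how much the stack adds to them.
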